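# Tracking High-Dimensional Wavelet Synopses on Streams under $\ell_p$ Error, $1\le p\le2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketches that track Haar wavelet synopses under insertions and deletions have been designed for sum-squared error. We give algorithms for $\ell_p$ error, for every fixed $p\in[1,2]$, on arrays with $d$ dimensions of size $N$. The benchmark is the best $B$-term synopsis with unrestricted coefficients.

In space, update time and query time polynomial in $B$, $d$, $\log N$, $1/\varepsilon$ and the logarithm of the stream weight, we compute a synopsis that has polynomially many terms and error within a factor $1+\varepsilon$ of the benchmark. This holds for both Haar decompositions when $p>1$, and for the non-standard decomposition when $p=1$. In the same cases, at most $B$ terms suffice if the query time is raised to the power $B$. For $p<2$, this exponent is optimal up to a constant factor under the randomized Exponential Time Hypothesis. For the remaining case, $p=1$ with the standard decomposition, we obtain factor $O(B)$ with polynomial resources, and factor $1+\varepsilon$ with resources exponential in $d$.

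## 1 Introduction

A system that monitors network traffic or transactions sees records with many attributes, and records may be withdrawn as well as added. The implied array of counts has $N^d$ cells and cannot be stored. A common remedy is to keep a small sketch of the stream and extract from it, on demand, a short expansion of the array in Haar wavelets.

Cormode, Garofalakis and Sacharidis [5] argued that such a method must control three costs: space, time per update, and time to extract the synopsis. Their Group-Count Sketch (GCS) makes all three polylogarithmic in $N$, but it has two limitations. Its update time has a factor $\log^dN$ or $2^d$, depending on the decomposition. It also searches for large wavelet coefficients, which is the right goal only for sum-squared error.

Other errors are often more appropriate. The $\ell_1$ error is the natural distance between distributions, and it is less sensitive to a few outlying cells. For such errors the size of a coefficient says little about its usefulness. Suppose that all $M$ cells of an array equal $1$, except for one that equals $1-M$. The constant wavelet has coefficient zero, yet using it nearly halves the $\ell_1$ error. Maintaining non-Euclidean wavelet synopses under general updates was raised as an open direction by Garofalakis [8].

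**Our Contributions.** We address the error measure and the dimension together. Let $U$ bound the total weight of the stream, and let $P$ denote a polynomial in $B$, $d\log N$, $1/\varepsilon$ and $\log U$, whose degree may depend on $p$. A linear sketch of size $P$ gives the following guarantees (Theorem 9). Errors are relative to the best $B$-term synopsis, and nothing is assumed about the data.

| Case | Error factor | Terms | Query time |
|---|---|---|---|
| $1<p\le2$, either decomposition | $1+\varepsilon$ | $(B/\varepsilon)^{O(1/(p-1))}$ | $P$ |
| $p=1$, non-standard | $1+\varepsilon$ | $(B/\varepsilon)^{O(1)}\log N$ | $P$ |
| Either case above | $1+\varepsilon$ | $B$ | $P^B$ |
| $1\le p\le2$, either decomposition | $30B$ | $B$ | $P$ |

The update time is polynomial in $d\log N$ and $\log(BU/\varepsilon)$, with an extra factor $B$ in the third row. For $p=1$ with the standard decomposition, our $(1+\varepsilon)$ guarantees require $P^d$ in place of $P$.

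For $p<2$, some compromise among the columns is unavoidable. Achieving factor $1+\varepsilon$ with $B$ terms is NP-hard even when the array is given explicitly. Under the randomized Exponential Time Hypothesis, $P^B$ cannot be improved to $P^{o(B)}$ (Theorem 10).

The results are theoretical. Our polynomials have large degrees, which we have not tried to reduce.

## 2 Preliminaries

### 2.1 Stream Model and Basic Sketches

Let $N$ be a power of two and $n=d\log_2N$. Writing the coordinates in binary identifies the domain with $\mathbb F_2^n$. The array $a$ starts at zero, and an update $(x,v)$ adds the integer $v$ to $a(x)$. The sum of $|v|$ over the stream is at most $U$. The stream and the time of the query are independent of our random choices. We fix a rational $p\in[1,2]$. Real powers are computed to polynomially many bits, and we ignore the resulting exponentially small errors.

Our building block is a Count Sketch [2] with bit tests [6], in which all hash functions are linear over $\mathbb F_2$. Fix an affine subspace $A\subseteq\mathbb F_2^n$ and $\kappa\in(0,1)$. Choose independent uniformly random linear maps $h,h'$ into spaces of sizes $m=\Theta(n\kappa^{-5})$ and $m'=\Theta(m\kappa^{-3})$. Choose also two independent random characters $\sigma,\sigma'$, each of the form $x\mapsto(-1)^{w\cdot x}$. A *table on $A$* consists of the counters

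$$C[k,i,b]=\sum_{x\in A,\ h(x)=k,\ x_i=b}\sigma(x)a(x),\qquad C'[k]=\sum_{x\in A,\ h'(x)=k}\sigma'(x)a(x).$$

An update changes at most $n+1$ counters.

**Lemma 1.** *Let $v$ be the restriction of a fixed array to $A$. From its table one can compute, in time $\mathrm{poly}(n,1/\kappa)$, a vector $\tilde v$ supported on at most $m$ points of $A$, such that $\|\tilde v-v\|_\infty\le\kappa\|v\|_2$ with probability $1-O(\kappa)$.*

*Proof.* Each bucket $k$ proposes the point whose $i$th bit is the $b$ maximizing $|C[k,i,b]|$. Consider $x$ with $|v(x)|>\kappa\|v\|_2$. Signs at distinct points are uncorrelated. Hence the contribution of the other points to $C[h(x),i,b]$ has second moment at most $\|v\|_2^2/m$. If all these contributions are smaller than $|v(x)|/2$ in magnitude, then $x$ is proposed. There are at most $\kappa^{-2}$ such $x$, so all are proposed except with probability $O(n\kappa^{-4}/m)=O(\kappa)$.

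For each proposed $x\in A$, put $\tilde v(x)=\sigma'(x)C'[h'(x)]$. The error has second moment at most $\|v\|_2^2/m'$. Chebyshev's inequality and a union bound over the $m$ proposals finish the proof. ∎

### 2.2 Haar Wavelet Basics

**Atoms and Tree Bases.** An *atom* on $j$ bits is a tensor product of $j$ vectors from $\{(1,0),(0,1),(1,1),(1,-1)\}$. It is a character restricted to a subcube. We write $|\varphi|$ for the size of the support of an atom $\varphi$.

A *tree basis* is given by a complete binary tree of depth $n$ whose root is the scalar $1$. The children of a node $\varphi$ are either $\varphi\otimes(1,0)$ and $\varphi\otimes(0,1)$, called a *position split*, or $\varphi\otimes(1,1)$ and $\varphi\otimes(1,-1)$, called a *sign split*. The type of split must be computable from $\varphi$ in polynomial time. By induction, the nodes at depth $j$ form an orthogonal basis for functions of $j$ bits. We call the leaves *wavelets*.

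**Multi-Dimensional Haar Wavelets.** Order the bits in $\log_2N$ blocks of $d$ bits, one from each coordinate, starting with the least significant. Both Haar decompositions are tree bases in this order.

- The *standard* basis uses sign splits on the bits of a coordinate until that coordinate has received a factor $(1,-1)$, and position splits afterwards. Its wavelets are products of one-dimensional Haar functions.
- The *non-standard* basis uses sign splits until the end of the first block containing a factor $(1,-1)$, and position splits afterwards. Its wavelets are the constant function and, for each dyadic cube, the $2^d-1$ nonconstant characters on the children of that cube.

For $N=2$, both are the Walsh basis.

**Synopses.** Put $\hat\psi=\psi/|\psi|^{1/p}$, so that $\|\hat\psi\|_p=1$. A *synopsis* is an explicit sum $y=\sum c_\psi\hat\psi$, and "coefficient" refers to this normalization unless stated otherwise. As in [13], Hölder's inequality shows that

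$$\text{every coefficient of an array } f \text{ has magnitude at most } \|f\|_p. \tag{1}$$

Let $\mathrm{top}(y)$ retain the $B$ terms of $y$ that are largest in magnitude.

**Lemma 2.** *If $y^*$ has at most $B$ terms and every coefficient of $y-y^*$ has magnitude at most $\rho$, then $\|\mathrm{top}(y)-y^*\|_p\le3B\rho$.*

*Proof.* Each retained term contributes error at most $\rho$. Consider a term of $y^*$ that is not retained. Either its coefficient in $y$ is zero, or it is no larger than that of a retained term absent from $y^*$. So it has magnitude at most $\rho$ in $y$, and at most $2\rho$ in $y^*$. ∎

**Lemma 3.** *Given a table of $a$ and a synopsis $y$, the corresponding table of $a-y$ can be computed in time polynomial in $n$, the table size and the size of $y$.*

*Proof.* By linearity it suffices to evaluate one counter on one atom. That value is the sum of a character over a possibly empty affine subspace. It is zero if the character is nonconstant there, and otherwise plus or minus the size of the subspace. Gaussian elimination determines it. ∎

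## 3 Problem Formulation and Overview of Approach

Fix a tree basis. Let $y^*$ minimize $\|a-y\|_p$ over synopses with at most $B$ terms, and put $\mathrm{OPT}=\|a-y^*\|_p$. We want error close to OPT, with space, update time and query time polynomial in $n$. We do not treat $p>2$, where even estimating the norm requires space polynomial in the domain size [1].

**Earlier Solutions.** The wavelet sketches of [11, 10, 5] use Parseval's identity and address $p=2$. Algorithms for other errors [9, 19, 13] read the array offline or in sorted order. They take time at least linear in the domain size and do not support arbitrary updates. A stable sketch [15] followed by exhaustive search does support updates, but the search is exponential in $nB$.

For $d=1$, a Haar synopsis is a histogram with $O(B)$ buckets. The $\ell_1$ histogram algorithm of Gilbert et al. [10] therefore already gives factor $1+\varepsilon$ with $O(B\log N)$ terms. It relies on range-summable stable variables. The higher-dimensional construction of Meng et al. [21], for Gaussian variables, costs $O(\log^dN)$ per operation. Swartworth and Woodruff [23] give fast sampling-based $\ell_1$ sketches for general rank-one tensors with two or three modes.

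The closest algorithm to ours is the sparse $\ell_1$ regression of Gopalan, Kalai and Klivans [12]. It applies the Kushilevitz–Mansour search [20] to the gradient of the error. It works in the Walsh basis, assumes query access to a bounded function, and has additive error. Chen and De [4] also assume query access. A sketch provides no such access, and a useful Haar wavelet may occupy an exponentially small part of the domain. We know of no earlier guarantee for $p<2$ under general updates with all three costs polynomial in $d\log N$.

**Our Approach.** We use two ideas.

*Sketching nonlinear functions of the residual.* We sketch in the original domain, so an update is never expanded into wavelets. For each way of cutting the index into a prefix and a suffix, we subsample the two parts independently, at every pair of rates. This supports group estimates for a nonlinear function of $a-y$, where the function, the group and $y$ are all chosen after the stream ends. The estimator builds on level-set sampling [16] and cascaded aggregates [18]. Affine hashing lets us subtract $y$ in polynomial time; it was used on subcubes for distinct counting in [22].

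*Searching the gradient.* We run a hierarchical energy search, as in [20, 5], on the gradient of the error. The gradient is truncated at a height matched to the support size of the wavelets sought. The wavelets found drive a Frank–Wolfe iteration [7, 17], or a bounded search when only $B$ terms are allowed.

## 4 The Residual Group Sketch and Algorithms

### 4.1 The RGS Synopsis

Call $G:\mathbb F_2^n\times\mathbb R\to\mathbb R$ *admissible* if $G(x,0)=0$ and

$$|G(x,t)-G(x,t')|\le|t-t'|\,\max(|t|,|t'|)^{p-1}.$$

Then $|G(x,t)|\le|t|^p$. Multiplying $G$ by a function of $x$ with values in $[-1,1]$ preserves admissibility.

A *query* specifies:

- a synopsis $y$ and a *scale* $D\ge\|a-y\|_p$;
- a cut $j\in\{0,\dots,n\}$;
- an admissible $G$ and a 1-Lipschitz $\Phi:\mathbb R\to\mathbb R$ with $\Phi(0)=0$.

Write $r=(a-y)/D$, and write $x=(u,s)$ with $u\in\mathbb F_2^j$. The *value* of the query is

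$$V=\sum_s\Phi(z_s),\qquad z_s=\sum_uG\big((u,s),r(u,s)\big).$$

We call the cells with a common suffix $s$ a *row*. A *plain* query has $j=n$ and $\Phi(z)=z$, and so returns $\sum_xG(x,r(x))$. For example, $G=|t|^p/2$ gives the norm of the residual.

The Residual Group Sketch (RGS) consists of independent repetitions of the following structure. For all $0\le j,k\le n$, choose $A_{j,k}\subseteq\mathbb F_2^j$ and $A'_{j,k}\subseteq\mathbb F_2^{n-j}$ independently, each as the solution set of $k$ uniformly random affine equations. Such a set contains each point with probability $2^{-k}$, its *rate*, and these events are pairwise independent. For every triple $(j,k,k')$, keep an independent table on $A_{j,k}\times A'_{j,k'}$. There are two operations.

UPDATE$(x,v)$: apply the update to every table.

ESTIMATE(query): use Lemma 3 to obtain the tables of $r$. Evaluate the estimator described below in each repetition, and return the median.

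**Theorem 4.** *An RGS with $\mathrm{poly}(n,K)\log(1/\delta)$ counters answers any fixed query within additive error $1/K$ with probability at least $1-\delta$. An update takes time $\mathrm{poly}(n,\log K,\log U)\log(1/\delta)$. The query time is polynomial in the sketch size, the size of the query and the time to evaluate $G$ and $\Phi$.*

*Proof.* Assume that $K\ge n$ and that $K$ exceeds a large constant. Use tables with $\kappa=K^{-107}$. We show that one repetition has error $O(1/K)$ with probability $1-O(1/K)$. Increasing $K$ by a constant factor and taking $O(\log(1/\delta))$ repetitions then gives the theorem.

For a power of two $\theta$, let $\chi_\theta(t)$ vanish for $|t|\le\theta$ and $|t|\ge4\theta$, equal $1$ at $|t|=2\theta$, and be linear in $|t|$ in between. These functions sum to $1$ at every $t\ne0$. For $w>0$, let $[w]$ be $\min(1,w)$ rounded up to a power of two.

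*Sampling rows.* We have $\sum_s|z_s|\le1$. Put $\Phi_\lambda=\chi_\lambda\Phi$ for the $O(K)$ powers of two $\lambda\in[2^{-n}/K,1]$. Each $\Phi_\lambda$ is 5-Lipschitz and satisfies $|\Phi_\lambda(z)|\le\min(|z|,4\lambda)$. The omitted smaller levels contribute at most $4/K$ to $V$. It therefore suffices to estimate each $V_\lambda=\sum_s\Phi_\lambda(z_s)$ with error and failure probability $O(K^{-2})$.

Fix $\lambda$, and let $A'$ be the suffix set of rate $\rho'=[K^6\lambda]\ge2^{-n}$. The quantity

$$\frac1{\rho'}\sum_{s\in A'}\Phi_\lambda(z_s) \tag{2}$$

has mean $V_\lambda$. Its variance is zero if $\rho'=1$, and otherwise at most $4\lambda/\rho'\le4K^{-6}$. So it is within $K^{-2}$ of $V_\lambda$, except with probability $4K^{-2}$. By Markov's inequality, except with probability $2K^{-2}$, we also have

$$\sum_{s\in A'}\sum_u|r(u,s)|^p\le K^8\lambda. \tag{3}$$

Fix an $A'$ with both properties. We will compute estimates $\tilde z_s$, polynomially many of them nonzero, such that with probability $1-O(K^{-2})$,

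$$|\tilde z_s-z_s|=O(K^{-10}\lambda)\quad\text{for all } s\in A'. \tag{4}$$

Our estimate of $V_\lambda$ is (2) with $\tilde z$ in place of $z$. The substitution affects only rows with $|z_s|\ge\lambda/2$, and by (3) there are at most $2K^8$ of these. Since $\rho'\ge\lambda$, it changes (2) by $O(K^{-2})$, as required.

*Sampling within rows.* Put $G_\theta(x,t)=\chi_\theta(t)G(x,t)$ for the $O(K)$ powers of two $\theta$ with

$$K^{-10}2^{-n}\lambda\le\theta^p\le K^8\lambda.$$

By (3), larger levels contribute nothing to the rows in $A'$. Smaller levels contribute at most $16K^{-10}\lambda$ to each row. To prove (4), it therefore suffices to estimate all row sums of each $G_\theta$ within $O(K^{-11}\lambda)$, with failure probability $O(K^{-3})$. Note that $|G_\theta|\le\min(|t|^p,16\theta^p)$ and that $G_\theta$ is $20\theta^{p-1}$-Lipschitz in $t$.

Let $A$ be the prefix set of rate $\rho=[K^{33}\theta^p/\lambda]\ge2^{-n}$. It is independent of $A'$. For $s\in A'$, the quantity

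$$\frac1\rho\sum_{u\in A}G_\theta\big((u,s),r(u,s)\big) \tag{5}$$

is an unbiased estimate of the row sum, and is exact if $\rho=1$. Otherwise, by (3), the variances summed over all $s\in A'$ are at most

$$16\theta^pK^8\lambda/\rho\le16K^{-25}\lambda^2.$$

Hence all rows have error at most $K^{-11}\lambda$, except with probability $16K^{-3}$.

*Reading the sampled cells.* Let $v$ be the restriction of $r$ to $A\times A'$. By (3), $\mathbb E\|v\|_p^p\le2K^{41}\theta^p$. So $\|v\|_p^p\le K^{44}\theta^p$, except with probability $2K^{-3}$. In that case at most $4K^{44}$ entries of $v$ have magnitude at least $\theta/2$. Since $p\le2$, we also have $\|v\|_2\le\|v\|_p\le K^{44}\theta$.

Lemma 1 now gives $\tilde v$ with $\|\tilde v-v\|_\infty\le K^{-63}\theta$, except with probability $O(\kappa)$. Evaluate (5) using $\tilde v$. Only entries with $|v(x)|\ge\theta/2$ are affected, so each row changes by at most

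$$\rho^{-1}\cdot4K^{44}\cdot20\theta^{p-1}\cdot K^{-63}\theta=80K^{-19}\theta^p/\rho\le80K^{-11}\lambda.$$

Here we used $\theta^p/\rho\le\max(\theta^p,K^{-33}\lambda)\le K^8\lambda$. Summing over $\theta$ defines $\tilde z_s$ and proves (4).

Only rows that meet the support of some $\tilde v$ need to be processed, which gives the query time. There are $O(n^3)$ tables per repetition, which gives the space and update bounds. ∎

Our algorithms choose queries adaptively. Random rounding, as used for reproducible statistical queries [14], lets one sketch answer all of them.

**Lemma 5.** *Suppose that an algorithm makes at most $T$ queries. Suppose also that, whenever all answers have error at most $1/K$, its queries are valid and its output is correct. Then it can be run with success probability $0.9$ on one RGS with accuracy $1/(40TK)$ and $\delta=1/(20T)$.*

*Proof.* Round each answer to a grid of spacing $1/K$ with a fresh uniform shift. Consider the ideal execution that rounds the exact values using the same shifts. It is correct, and its queries are independent of the sketch. Each exact value lies within $1/(40TK)$ of a rounding boundary with probability $1/(20T)$. The sketch fails on each ideal query with probability at most $1/(20T)$. If none of these events occurs, the real execution coincides with the ideal one. ∎

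We describe the remaining algorithms as if all queries were answered within the requested accuracy.

### 4.2 Hierarchical Search for Large Correlations

**Theorem 6.** *Fix a tree basis and a residual $r=(a-y)/D$ with $\|r\|_p\le1$. Let $G$ be admissible with $|G|\le1/q$, and put $f(x)=G(x,r(x))$. For $\gamma\in(0,1)$, using $O(n/\gamma^2)$ queries of accuracy $\gamma^2/8$, one can list at most $4/\gamma^2$ wavelets that include every $\psi$ with $|\psi|=q$ and $|\langle f,\psi\rangle|\ge\gamma$. A plain query estimates any $\langle f,\psi\rangle$.*

*Proof.* For a node $\varphi$ at depth $j$, define

$$z_s=\sum_u\varphi(u)f(u,s),\qquad E(\varphi)=\frac q{|\varphi|}\sum_sz_s^2.$$

By orthogonality, the energies $E(\varphi)$ at one depth sum to $q\|f\|_2^2\le\|f\|_1\le1$. Suppose that $\psi=\varphi\otimes\psi'$ and $|\psi|=q$. Then Cauchy–Schwarz gives

$$\langle f,\psi\rangle^2\le|\psi'|\sum_sz_s^2=E(\varphi).$$

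Since $|z_s|\le|\varphi|/q$, the number $E(\varphi)/2$ is the value of the query with inner function $\varphi(u)G$ and 1-Lipschitz outer function

$$\Phi(z)=\min\big(qz^2/(2|\varphi|),\ |z|/2\big).$$

Descend the tree, keeping the nodes whose estimated energy is at least $\gamma^2/2$. Every ancestor of a desired wavelet is kept. Each kept node has energy at least $\gamma^2/4$, so at most $4/\gamma^2$ nodes are kept at each depth. The last assertion uses the admissible function $\psi(x)G(x,t)$. ∎

### 4.3 Searching the Gradient of the Error

In this subsection, either $p>1$ and the basis is any tree basis, or $p=1$ and it is one of the two Haar bases.

Suppose that we have a synopsis $y_0$ with at most $B$ terms, and a bound $D\ge\|a-y_0\|_p$. Choose units so that $(4B+1)D=1$, and fix a tolerance $\omega\in(0,1)$ in these units. Put $\zeta=\omega^2/3$. For a set $\mathcal D$ of wavelets, define

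$$\mathcal K=\Big\{y_0+\sum_{\psi\in\mathcal D}c_\psi\hat\psi\ :\ \sum|c_\psi|\le4BD\Big\}.$$

Every $y\in\mathcal K$ has $\|a-y\|_p\le1$, so it can be used in queries with scale $1$. Define

$$H=\begin{cases}1&p>1,\\ O\big((B/\omega)\log N\big)&p=1,\ \text{non-standard},\\ O\big((Bd/\omega)\log N\big)^d&p=1,\ \text{standard}.\end{cases}$$

**Lemma 7.** *One can construct a set $\mathcal D$ containing the terms of $y_0$, and a differentiable convex function $F\ge0$ with $F(y_0)\le1$, having the following properties.*

*(a) There is a synopsis $y^\circ\in\mathcal K$ with at most $B$ terms, such that all coefficients of $y^\circ-y_0$ have magnitude at most $2D$, and*

$$F(y)\le F(y^\circ)+\zeta\quad\Longrightarrow\quad\|a-y\|_p\le\mathrm{OPT}+\omega.$$

*(b) For $y,y'\in\mathcal K$ and $t\in[0,1]$,*

$$F\big(y+t(y'-y)\big)\le F(y)+t\langle\nabla F(y),y'-y\rangle+\Gamma t^\alpha.$$

*Here $(\alpha,\Gamma)=(p,8)$ if $p>1$, and $(\alpha,\Gamma)=(2,6H/\omega)$ if $p=1$.*

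*(c) For $y\in\mathcal K$ and $\psi\in\mathcal D$, we have $|\langle\nabla F(y),\hat\psi\rangle|\le2$. Given $y\in\mathcal K$ and $\gamma\in(0,1)$, one can list members of $\mathcal D$ that include every $\psi\in\mathcal D$ with $|\langle\nabla F(y),\hat\psi\rangle|\ge\gamma$, and estimate each listed inner product within $\gamma$.*

*The number of queries, their inverse accuracy, the list size and the additional time are polynomial in $n$, $H$, $1/\omega$ and $1/\gamma$.*

*Proof.* We have $\mathrm{OPT}\le D$, so $\|y^*-y_0\|_p\le2D$. By (1), the at most $2B$ coefficients of $y^*-y_0$ have magnitude at most $2D$.

*The case $p>1$.* Let $\mathcal D$ be the whole basis, $F(y)=\|a-y\|_p^p$ and $y^\circ=y^*$. Part (a) holds because $\zeta\le\omega^p$. Part (b) follows from $\|y'-y\|_p\le2$ and

$$|u+v|^p\le|u|^p+p\,\mathrm{sgn}(u)|u|^{p-1}v+2|v|^p.$$

This inequality is obtained by integration, since $\mathrm{sgn}(t)|t|^{p-1}$ is $(p-1)$-Hölder with constant $2$.

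For (c), put $r=a-y$. Then $\nabla F(y)=-p\,\mathrm{sgn}(r)|r|^{p-1}$, and Hölder's inequality gives the bound $2$. Treat each of the $n+1$ possible support sizes $q$ separately. Put $\theta=q^{-1/p}$ and $\beta=(\gamma/8)^{1/(p-1)}$, and define the odd function $T$ by

$$T(t)=\begin{cases}t^p/(\beta\theta)&0\le t\le\beta\theta,\\ t^{p-1}&\beta\theta\le t\le\theta/\beta,\\ (\theta/\beta)^{p-1}&t\ge\theta/\beta.\end{cases}$$

The function $G=\beta\theta T/2$ satisfies $|G'(t)|\le|t|^{p-1}$ almost everywhere, so it is admissible. Also $|G|\le\beta^{2-p}\theta^p/2\le1/q$.

The difference between $T(t)$ and $\mathrm{sgn}(t)|t|^{p-1}$ is at most $(\beta\theta)^{p-1}$ in the first range, zero in the second, and at most $\beta|t|^p/\theta$ in the third. Put $f=G(r)$. For $|\psi|=q$ we have $\hat\psi=\theta\psi$, and so

$$\Big|\langle\nabla F(y),\hat\psi\rangle+\frac{2p}\beta\langle f,\psi\rangle\Big|\le p\theta\Big(q(\beta\theta)^{p-1}+\frac\beta\theta\Big)=p(\beta^{p-1}+\beta)\le\frac\gamma2.$$

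Apply Theorem 6 with threshold $\gamma\beta/8$, and retain the wavelets of support size $q$. Estimating their values $\langle f,\psi\rangle$ within $\gamma\beta/8$ proves (c).

*The case $p=1$: choosing supports.* Put $b=a-y_0$. The *mass* of a set is the $\ell_1$ norm of $b$ on that set. For a box, a plain query estimates it.

For the non-standard basis, put $\mu=\omega/(6B)$. Refine the domain one bit at a time, starting with the most significant block. Estimate masses within $\mu/4$, and continue only in parts whose estimate is at least $\mu/2$. At most $4/\mu$ parts survive each step, and every dyadic cube of mass at least $\mu$ is found. Let $\mathcal H$ consist of the cubes found, the supports of the terms of $y_0$, all their ancestors, and the whole domain.

For the standard basis, put $\mu=\omega/(6Bd)$ and do the same in each coordinate $i$. The mass of an interval $I$ is now that of the slab $\{x_i\in I\}$. This gives a family $\mathcal H_i$ of dyadic intervals, closed under ancestors. It contains the whole range, all intervals of mass at least $\mu$, and the $i$th support interval of each term of $y_0$. Let $\mathcal H$ consist of the boxes $I_1\times\dots\times I_d$ with $I_i\in\mathcal H_i$.

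In both cases $|\mathcal H|\le H$. Let $\mathcal D$ be the set of wavelets whose support belongs to $\mathcal H$. Obtain $y^\circ$ by deleting from $y^*$ the terms outside $\mathcal D$. None of these is a term of $y_0$, so $y^\circ-y_0$ arises by deleting terms from $h=y^*-y_0$. This gives the coefficient bound in (a) and shows that $y^\circ\in\mathcal K$.

We next bound the cost of deletion. In the non-standard case, consider the maximal cubes among the deleted supports. There are at most $B$ of them, they are disjoint, and each has mass below $\mu$. Let $R$ be one of them. Wavelets supported inside $R$ have mean zero, and all other wavelets are constant on $R$. Since $\mathcal H$ is closed under ancestors, the deletion replaces $h$ on $R$ by its average $\bar h$. Taking $\ell_1$ norms on $R$,

$$\|b-\bar h\|\le\mu+\|\bar h\|\le\mu+\|h\|\le2\mu+\|b-h\|.$$

In the standard case, process the coordinates in turn. Deleting the terms whose $i$th support interval is outside $\mathcal H_i$ averages $h$ along coordinate $i$ in at most $B$ disjoint slabs. Each slab has mass below $\mu$, so the same inequality applies. In both cases,

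$$\|a-y^\circ\|_1\le\mathrm{OPT}+\omega/3.$$

*The case $p=1$: smoothing.* Put $\eta=\omega/3$ and

$$\tau(x)=\frac\eta{|\mathcal H|}\sum_{Q\in\mathcal H}\frac{1_Q(x)}{|Q|}.$$

Then $\tau>0$ and $\sum_x\tau(x)=\eta$. With $r=a-y$, let $F(y)$ be the sum over $x$ of the Huber loss, which equals $r(x)^2/(2\tau(x))$ if $|r(x)|\le\tau(x)$ and $|r(x)|-\tau(x)/2$ otherwise. Then $F(y)\le\|r\|_1\le F(y)+\eta/2$. Part (a) follows, since $\omega/3+\zeta+\eta/2\le\omega$.

The remainder in the first-order expansion of $F$ along a vector $v$ is at most $\frac12\|v\|_\tau^2$, where $\|v\|_\tau^2=\sum_xv(x)^2/\tau(x)$. Every $\psi\in\mathcal D$ has $\|\hat\psi\|_\tau^2\le|\mathcal H|/\eta$. The triangle inequality gives $\|y'-y\|_\tau^2\le4|\mathcal H|/\eta$, which proves (b).

Finally, $\nabla F(y)=-\mathrm{clip}(r/\tau)$, where clip truncates to $[-1,1]$. This gives the bound in (c). For each $Q\in\mathcal H$, put

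$$G(x,t)=\frac{\eta\,1_Q(x)}{|\mathcal H|\,|Q|}\,\mathrm{clip}\big(t/\tau(x)\big).$$

This function is 1-Lipschitz in $t$ and bounded by $1/|Q|$. Put $f(x)=G(x,r(x))$. For wavelets with support $Q$,

$$\langle\nabla F(y),\hat\psi\rangle=-\frac{|\mathcal H|}\eta\langle f,\psi\rangle.$$

Applying Theorem 6 for each $Q$, with threshold and estimation accuracy $\gamma\eta/|\mathcal H|$, proves (c). ∎

**Lemma 8.** *In the same setting, one can find $y\in\mathcal K$ with $\|a-y\|_p\le\mathrm{OPT}+\omega$. The synopsis $y$ has at most $B+J$ terms, where $J=(2/\omega)^{O(1/(p-1))}$ if $p>1$ and $J=H(2/\omega)^{O(1)}$ if $p=1$. The algorithm makes $J$ calls to Lemma 7(c), with $\gamma=\zeta/6$.*

*Proof.* Choose $t$ with $\Gamma t^{\alpha-1}=\zeta/3$, and start at $y=y_0$. In each step, take the listed wavelet whose estimated inner product is largest in magnitude. Put $y'=y_0\pm4BD\hat\psi$, with sign opposite to that estimate. If the list is empty, put $y'=y_0$. Replace $y$ by $y+t(y'-y)$.

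Let $g=\max_{\psi\in\mathcal D}|\langle\nabla F(y),\hat\psi\rangle|$. We claim that

$$\langle\nabla F(y),y'-y_0\rangle\le-4BD(g-2\gamma).$$

If $g\ge\gamma$, this holds because a maximizer is listed. If $g<\gamma$, it holds because the left side is at most $4BD\gamma$.

Since $y^\circ\in\mathcal K$ and $4BD<1$, the claim gives $\langle\nabla F(y),y'-y^\circ\rangle\le2\gamma$. By convexity and Lemma 7(b), the gap $\Delta=F(y)-F(y^\circ)$ satisfies

$$\Delta_{\rm new}\le(1-t)\Delta+t(2\gamma+\Gamma t^{\alpha-1})=(1-t)\Delta+\tfrac23t\zeta.$$

Initially $\Delta\le1$. After $J=\lceil t^{-1}\ln(3/\zeta)\rceil$ steps we have $\Delta\le\zeta$, and Lemma 7(a) applies. ∎

### 4.4 Using the RGS for Approximate Wavelets

**Theorem 9.** *Fix a rational $p\in[1,2]$, and let $\varepsilon\in(0,1/2]$. There is a bound $P=\mathrm{poly}(B,n,1/\varepsilon,\log U)$ such that each of the following can be computed, with probability at least $2/3$, from a linear sketch of $P$ bits.*

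1. *For any tree basis: a synopsis with at most $B$ terms and error at most $30B\cdot\mathrm{OPT}$, in time $P$.*
2. *For $p>1$ and any tree basis, or $p=1$ and the non-standard basis: a synopsis with error at most $(1+\varepsilon)\mathrm{OPT}$, in time $P$. It has $(B/\varepsilon)^{O(1/(p-1))}$ terms in the first case and $(B/\varepsilon)^{O(1)}\log N$ terms in the second.*
3. *In the cases of part 2: a synopsis with at most $B$ terms and error at most $(1+\varepsilon)\mathrm{OPT}$, in time $P^B$ and working space $P$.*

*The update time is $\mathrm{poly}(n,\log(BU/\varepsilon))$, multiplied by $B$ in part 3. For $p=1$ and the standard basis, parts 2 and 3 hold with $P^d$ in place of $P$, and with at most $P^d$ terms in part 2.*

*Proof.* **Part 1.** We maintain a synopsis $y_0$ with at most $B$ terms and a bound $D\ge\|a-y_0\|_p$. Initially $y_0=0$ and $D=U$. Put $\nu=D/(30B)$. Each round tries to construct a synopsis $y$ such that

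$$\mathrm{OPT}\le\nu\quad\Longrightarrow\quad\|a-\mathrm{top}(y)\|_p\le D/2. \tag{6}$$

For $p>1$, apply Lemma 8 with tolerance $D/(12B)$. If $\mathrm{OPT}\le\nu$, then

$$\|y-y^*\|_p\le2\nu+D/(12B)=0.15D/B.$$

By (1) and Lemma 2, the error of $\mathrm{top}(y)$ is at most $\nu+0.45D\le D/2$.

For $p=1$, we use a different search, which works in every tree basis. Put $b=a-y_0$, and for a node $\varphi$ define

$$S(\varphi)=\sum_s\Big|\sum_u\varphi(u)b(u,s)\Big|.$$

We estimate $S(\varphi)$ within $\nu$ using the query $G=\varphi(u)t$, $\Phi(z)=|z|$. If $\psi$ is a leaf below $\varphi$, then $S(\varphi)\ge|\langle b,\psi\rangle|$. If no term of $y^*-y_0$ lies below $\varphi$, orthogonality at that depth lets us replace $b$ by $a-y^*$ in the definition. In that case $S(\varphi)\le\mathrm{OPT}$.

Descend the tree, keeping nodes whose estimate exceeds $2\nu$. If more than $2B$ nodes survive at one depth, the round fails. This cannot happen when $\mathrm{OPT}\le\nu$, since every survivor is then an ancestor of a term of $y^*-y_0$. Every leaf with $|\langle b,\psi\rangle|>3\nu$ survives. Estimate the coefficient $\langle b,\psi\rangle$ of each surviving leaf within $\nu$, and add these terms to $y_0$ to obtain $y$.

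By (1), the coefficients of $b$ and $y^*-y_0$ differ by at most OPT. So if $\mathrm{OPT}\le\nu$, every coefficient of $y-y^*$ has magnitude at most $4\nu$. Lemma 2 bounds the error of $\mathrm{top}(y)$ by $\nu+12B\nu<D/2$. This proves (6) for $p=1$.

In both constructions, whatever the value of OPT, the coefficients of $y-y_0$ have magnitude at most $4BD$. Lemma 2, with $y_0$ in place of $y^*$, gives $\|a-\mathrm{top}(y)\|_p\le13B^2D$. Using this as the scale, estimate $\|a-\mathrm{top}(y)\|_p^p$ within $(0.1D)^p$.

- If the estimate is at most $(0.6D)^p$, the error is at most $0.7D$. Replace $(y_0,D)$ by $(\mathrm{top}(y),3D/4)$ and continue.
- Otherwise the error exceeds $D/2$, and the round fails.

When a round fails, we know that $\mathrm{OPT}>D/(30B)$, and we return $y_0$.

We also stop if $D<2^{-n-1}$. With respect to the unnormalized wavelets $\psi$, the coefficients of $a$ are multiples of $2^{-n}$, and those of $y_0$ differ from them by at most $D$. Rounding the coefficients of $y_0$ then recovers $a$ exactly, with at most $B$ terms. This settles all three parts. Thus there are $O(n+\log U)$ rounds, and below we may assume $\mathrm{OPT}>D/(30B)$.

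**Part 2.** Apply Lemma 8 to the final $y_0$, with

$$\omega=\frac{\varepsilon D}{60B}=\frac\varepsilon{60B(4B+1)}$$

in the units of Section 4.3. Then $2\omega\le\varepsilon\,\mathrm{OPT}$, which gives the error bound. Lemma 8 gives the number of terms.

In parts 1 and 2, the number of queries and their inverse accuracy are polynomial. Lemma 5 and Theorem 4 therefore give the stated space and query time. The update time depends only polylogarithmically on these two quantities.

**Part 3.** Use the same $\omega$, and take $\mathcal D$, $F$ and $y^\circ$ from Lemma 7. Put $\gamma=\zeta/(2B)$, and fix a grid of spacing at most $\gamma$ in $[-2D,2D]$. We explore a forest of synopses.

The roots are obtained from $y_0$ by making one choice for each term. Either add a grid value to its coefficient, or delete the term. Deletion is allowed only if the coefficient has magnitude at most $2D$.

A node $y$ with fewer than $B$ selected wavelets has children $y+c\hat\psi$. Here $c$ is a grid value, and $\psi$ is a member of the list of Lemma 7(c) that is neither already selected nor a term of $y_0$. At every node, $y-y_0$ has at most $2B$ coefficients, each of magnitude at most $2D$. So all nodes lie in $\mathcal K$.

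Call a node *good* if:

- all its selected wavelets are terms of $y^\circ$;
- they include all terms common to $y^\circ$ and $y_0$;
- their coefficients are within $\gamma$ of those in $y^\circ$.

By Lemma 7(a), some root is good. If the list at a good node contains an unselected term of $y^\circ$, the node has a good child. We therefore reach a good node $y$ whose list contains no such term. At that node,

$$F(y)-F(y^\circ)\le\langle\nabla F(y),y-y^\circ\rangle\le2B\gamma=\zeta.$$

Indeed, a selected term contributes at most $2\gamma$, and an unselected term contributes at most $2D\gamma\le2\gamma$. So this node has error at most $\mathrm{OPT}+\omega$.

Estimate $\|a-y\|_p^p$ within $\omega^p/2$ at every node, and return the node with the smallest estimate. Its error is at most $\mathrm{OPT}+2\omega\le(1+\varepsilon)\mathrm{OPT}$. A depth-first traversal takes time $P^B$ and space $P$.

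For this search we use a second, independent RGS, and a union bound replaces Lemma 5. Fix $y_0$, $D$ and, if $p=1$, the family $\mathcal H$, all computed from the first sketch. Every possible query is then specified by the root choices, at most $B$ wavelets with grid values, and $O(n)$ further bits. These queries form a fixed family of size $2^{O(B(n+\log(B/\varepsilon)))}$, and all are valid. Taking $\log(1/\delta)=O(B(n+\log(B/\varepsilon)))$ makes all answers accurate with probability $0.9$. This accounts for the factor $B$ in the update time.

Finally, for $p=1$ and the standard basis, the same proofs of parts 2 and 3 apply with the larger value of $H$. The update bound is unchanged because $\log H$ is polynomial in $n$ and $\log(B/\varepsilon)$. ∎

## 5 Hardness of Keeping Only $B$ Terms

For $p=2$, the best synopsis of an explicit array is found by sorting its coefficients. For $p<2$, we show that the exponent in part 3 of Theorem 9 is needed even without a space restriction. The reduction makes the $\ell_p$ error simulate a weighted squared error whose weights encode a graph.

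We use the result of Chen, Huang, Kanj and Xia [3]: unless the Exponential Time Hypothesis (ETH) fails, $k$-Clique on $m$ vertices has no algorithm running in time $f(k)m^{o(k)}$ for a computable $f$. The same reduction applies to randomized algorithms under the randomized ETH.

**Theorem 10.** *Fix a rational $p\in[1,2)$, and let $N=2$. The $k$-Clique problem on $m$ vertices reduces in polynomial time to finding a synopsis with at most $B=k$ terms and error at most $(1+\varepsilon)\mathrm{OPT}$, where $2^d$, $U$ and $1/\varepsilon$ are $m^{O(1)}$. Hence this problem is NP-hard. Under the randomized ETH, it has no randomized algorithm with running time $f(B)(2^dU/\varepsilon)^{o(B)}$.*

*Proof.* In this proof, coefficients are taken with respect to the characters $e_S(x)=(-1)^{S\cdot x}$, and constants may depend on $p$.

*A quadratic problem.* Give each vertex $v$ a distinct element $g_v$ of a binary field of size $O(m)$, and put $S_v=(g_v,g_v^3)$. The sum $S_u+S_v$ of two distinct labels determines $g_u+g_v$ and $g_ug_v$, and hence the pair $\{u,v\}$. With $\delta=1/(8m^3)$, define

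$$l=\sum_ve_{S_v},\qquad w=1-\delta\sum_{\text{edges }uv}e_{S_u+S_v},\qquad Q(y)=\mathbb E_x[wy^2-2ly].$$

Note that $1/2\le w\le3/2$. For $y=\sum_{S\in T}c_Se_S$ with $|T|\le k$,

$$Q(y)=c^\top(I-\delta A)c-2\iota^\top c.$$

Here $\iota$ indicates the vertex labels in $T$. The entry $A_{SS'}$ is $1$ if $S+S'$ is the sum of the labels of an edge, and $0$ otherwise. Thus $\|A\|\le k$.

The minimum over $c$ is $-\iota^\top(I-\delta A)^{-1}\iota$, and it is attained with $\|c\|_2\le2\sqrt k$. Suppose that $T$ contains $k'$ vertex labels, spanning $e$ edges. Expanding the inverse shows that the minimum equals $-k'-2\delta e$, up to an error of $2\delta^2k^3\le\delta/4$.

Put $Q^*=-k-\delta k(k-1)$. The minimum of $Q$ over $k$-term synopses is at most $Q^*+\delta/4$ if there is a $k$-clique. Otherwise it is at least $Q^*+7\delta/4$. Also, $Q(y)\ge2$ whenever $\|c\|_2=5\sqrt k$.

*Simulation by $\ell_p$ error.* Let $L=Cm^4$ for a large constant $C$, and put $W(x)=L\,w(x)^{-1/(2-p)}$. With $\xi$ uniform on $[-1,1]$, define

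$$\Lambda(y)=\mathbb E_{x,\xi}\,\big|l(x)/w(x)+W(x)\xi-y(x)\big|^p.$$

For $|s|\le W/2$, direct integration and Taylor expansion give

$$\mathbb E|W\xi-s|^p=\frac{W^p}{p+1}+\frac p2W^{p-2}s^2+O(W^{p-4}s^4).$$

We have $W^{p-2}=L^{p-2}w$. When $\|c\|_2\le5\sqrt k$, we also have $|y-l/w|=O(m)$. In this range, therefore,

$$\frac2pL^{2-p}\big(\Lambda(y)-\Lambda(0)\big)=Q(y)\pm\delta/8.$$

On each support $T$, the left side is convex in $c$, vanishes at $0$, and is positive on the sphere $\|c\|_2=5\sqrt k$. It is therefore positive outside that sphere. So the minima of $\Lambda$ over $k$-term synopses in the two cases lie on opposite sides of a computable threshold, with margin $\Omega(\delta L^{p-2})$. Both minima are $O(L^p)$.

*Discretization.* Let $\xi(\cdot)$ map the field $\mathbb F_{2^\ell}$ bijectively to an evenly spaced grid spanning $[-1,1]$. For $z,z'\in\mathbb F_{2^\ell}$, put

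$$a(x,z,z')=l(x)/w(x)+W(x)\,\xi(zz').$$

Any function of $zz'$ bounded by $1$ has correlation at most $2^{-\ell/2}$ with every nonconstant character of $(z,z')$. To see this, expand it in the functions $(-1)^{\mathrm{Tr}(uzz')}$. Its coefficients have absolute sum at most $2^{\ell/2}$. The function with $u=0$ has correlation zero, and every other has correlation $\pm2^{-\ell}$.

Let $y$ be an optimal $k$-term synopsis of $a$. Its error is at most that of zero, so (1) shows that its coefficients are $O(L)$. Let $\bar y$ consist of its terms that do not depend on $(z,z')$. For fixed $x$, the derivative of the pointwise loss at $\bar y$ is a function of $zz'$ bounded by $m^{O(1)}$. Convexity and the correlation bound give

$$\mathbb E|a-y|^p\ge\mathbb E|a-\bar y|^p-m^{O(1)}2^{-\ell/2}.$$

Moreover, $zz'$ is within total variation distance $2^{-\ell}$ of uniform. Hence, for any $k$-term synopsis $y'(x)$ with coefficients $O(L)$,

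$$\mathbb E|a-y'|^p=\Lambda(y')\pm m^{O(1)}2^{-\ell}.$$

Taking $\ell$ to be a large constant times $\log m$ makes both errors negligible compared with the margin. Multiplying $a$ by a sufficiently large polynomial in $m$ and rounding to integers also preserves a constant fraction of the margin.

Let $\varepsilon$ be a sufficiently small constant times $\delta/L^2$. Evaluating the error of a $(1+\varepsilon)$-optimal synopsis now decides whether there is a $k$-clique. ∎

## 6 Conclusions

A linear sketch can be searched efficiently for wavelets that correlate with nonlinear functions of a residual. This yields near-optimal $\ell_p$ synopses under general updates, with polynomially many terms and all three costs polynomial in the dimension. The result covers $1<p\le2$ for both Haar decompositions, and $p=1$ for the non-standard one.

We have not settled whether factor $1+\varepsilon$ is possible with polynomial resources for $p=1$ and the standard decomposition. In our proof, the only exponential quantity is the number of boxes in the family $\mathcal H$ of Lemma 7. It also remains to determine how few terms a polynomial-time $(1+\varepsilon)$ algorithm can use.
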